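\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\KV}{\hat\theta_{2p}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}

\title{Randomized Schatten norm estimation with fewer than $p^2$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kong--Valiant estimator $\KV$ is an unbiased estimate of $\|A\|_{2p}^{2p}$ computed from a Gaussian sketch with $k$ columns. Its known guarantees come from its variance and require $k\gtrsim p^2$, even for matrices of rank one. We ask what it returns on smaller sketches. We prove that, for every matrix, $|\KV|^{1/2p}$ approximates $\|A\|_{2p}$ with relative error $\varepsilon$ once $k\gtrsim\varepsilon^{-2}+p\,(r/\varepsilon)\operatorname{polylog}(r/\varepsilon)$, where $r=\|A\|_4^4/\|A\|_{2p}^4$. A sketch size linear in $p$ thus suffices, although the variance can then be exponentially large. For a fixed matrix whose largest singular value has multiplicity $d$, we identify the limit law of $\KV$ when $k$ is proportional to $p^2$. For $\sqrt k\log k\ll p\ll k$ we show that $|\KV|/\|A\|_{2p}^{2p}=\exp\big((\frac{d-3}{2}+o(1))\,p^2/k\big)$ in probability, so the estimate collapses if $d\le2$ and explodes if $d\ge4$.
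\end{abstract}

\section{Introduction}

Let $A$ be a nonzero real matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $p\ge2$ be an integer. We want to approximate
\[
\|A\|_{2p}=\big(\sigma_1^{2p}+\sigma_2^{2p}+\cdots\big)^{1/2p}
\]
from a single sketch $Y=A\Omega$, where $\Omega$ has $k\ge p$ columns and independent standard Gaussian entries. Equivalently, we want a spectral moment of a covariance matrix from $k$ Gaussian samples. Large values of $p$ are of interest because $\|A\|_{2p}$ tends to the spectral norm.

Li, Nguyen, and Woodruff~\cite{LNW} observed that the product of the entries of $Z=Y^TY$ along a cycle of $p$ distinct indices has mean $\|A\|_{2p}^{2p}$. Kong and Valiant~\cite{KV} averaged over the increasing cycles and obtained the easily computed estimator
\begin{equation}\label{eq:def}
\KV=\binom kp^{-1}\sum_{i_1<\dots<i_p}Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_pi_1}=\binom kp^{-1}\tr(T^{p-1}Z),
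\end{equation}
where $T$ is the strictly upper triangular part of $Z$. Their variance bound was sharpened by Chu and Cortinovis~\cite{CC}, and by Horesh, Kalantzis, Lu, and Nowicki~\cite{HKLN}, who also gave an exact expression for the variance. In particular, it is shown in~\cite{CC} that, for fixed $A$ and $p$,
\begin{equation}\label{eq:CC}
\var(\KV)=\frac{2p^2}{k}\|A\|_{4p}^{4p}+\calO(k^{-2}).
\end{equation}
This leads Chu and Cortinovis to a rule of thumb for numerically low-rank matrices: estimating $\|A\|_{2p}^{2p}$ takes about $p^2$ columns.

That rule concerns the $2p$-th power. To get the norm itself with relative error $\varepsilon$, one can afford to miss the power by a factor $e^{2\varepsilon p}$. It is therefore natural to ask what $\KV$ returns when $k\ll p^2$, and whether its $2p$-th root is still accurate. The variance does not answer this, since it grows exponentially in $p^2/k$ (Remark~\ref{rem:var}). The difficulty is to bound $|\KV|$ from below, because the terms of~\eqref{eq:def} have both signs and could cancel.

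For a matrix of rank one there is no cancellation, and the question is classical. In that case $\KV$ is a normalized elementary symmetric polynomial in independent positive numbers. Hal\'asz and Sz\'ekely~\cite{HS} proved a law of large numbers for its $p$-th root, and its limit is lognormal when $k$ is proportional to $p^2$; see~\cite{vEH,RW} for fluctuation results and~\cite{BIP,JM} for recent developments. For higher rank, $\KV$ is the trace of a symmetric sum of noncommuting random matrices. Such sums of fixed order appear in~\cite{EH}, and the matrix products that generate them have been studied extensively; see, e.g.,~\cite{HNTW,Newman}. We know of no earlier result on the typical size of $\KV$ for $k\ll p^2$ and rank at least two.

\paragraph{Contributions.}
Theorem~\ref{thm:root} bounds the error of $|\KV|^{1/2p}$ for every matrix and every $k\ge p$, with no dependence on the dimensions of $A$. It lowers the sufficient sketch size for this estimator from quadratic to linear in $p$. Theorem~\ref{thm:limit} shows that, when $k$ is proportional to $p^2$, the estimator converges to the trace of a Brownian motion on $GL_d(\R)$, where $d$ is the multiplicity of $\sigma_1$. Theorem~\ref{thm:exponent} finds the exact exponential size of $\KV$ on smaller sketches. It shows a change of behavior at $d=3$, and it implies that Theorem~\ref{thm:root} is sharp up to its logarithmic factor.

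\paragraph{Outline.}
Section~\ref{sec:notation} rewrites the estimator. Section~\ref{sec:results} states and proves the theorems, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:discussion} lists what remains open.

\section{Notation and decomposition of the estimator $\KV$}\label{sec:notation}

We write $[k]=\{1,\dots,k\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and
\[
\rho=\frac pk,\qquad \tau=\frac{p^2}{k},\qquad r=\frac{\|A\|_4^4}{\|A\|_{2p}^4}.
\]
Let $n$ be the rank of $A$, so that $1\le r\le n$. Put $\lambda_i=\sigma_i^2$ and $\Sigma=\diag(\lambda_1,\dots,\lambda_n)$. By rotational invariance we may take the columns of $Y$ to be $y_i=\Sigma^{1/2}\omega_i$, where the $\omega_i$ are independent standard Gaussian vectors in $\R^n$. With $X_i=y_iy_i^T$, formula~\eqref{eq:def} becomes
\begin{equation}\label{eq:M}
\KV=\binom kp^{-1}\tr M_{k,p},\qquad M_{j,q}=\sum_{1\le i_1<\dots<i_q\le j}X_{i_1}\cdots X_{i_q}.
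\end{equation}

Every square integrable function $F(\omega_1,\dots,\omega_k)$ has an orthogonal Hoeffding decomposition $F=\sum_{S\subseteq[k]}F_S$, in which $F_S$ depends only on $(\omega_i)_{i\in S}$ and has mean zero in each of these vectors. Let $\theta_S$ denote the components of $\KV$. We have $X_i=\Sigma+\Sigma^{1/2}W_i\Sigma^{1/2}$ with $W_i=\omega_i\omega_i^T-I$. Hence $\theta_\emptyset=\tr\Sigma^p$, and for $S=\{i_1<\dots<i_s\}$,
\begin{equation}\label{eq:hoeffding}
\theta_S=\binom kp^{-1}\sum_{J\supseteq S,\ |J|=p}\tr\big(\Sigma^{a_1}W_{i_1}\cdots\Sigma^{a_s}W_{i_s}\big).
\end{equation}
Here $a_1,\dots,a_s\ge1$ are the cyclic gaps between the positions of the elements of $S$ within $J$, and they sum to $p$. The fraction of $p$-sets $J$ that contain $S$ is at most $\rho^s$.

\begin{lemma}\label{lem:trace}
For real diagonal matrices $D_1,\dots,D_s$,
\[
\E\big[\tr(D_1W_1\cdots D_sW_s)\big]^2\le2^s\prod_{t=1}^s\tr D_t^2.
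\]
Consequently, if $\|\Sigma\|\le1$, then $\E\theta_S^2\le(2\rho^2\tr\Sigma^2)^{|S|}$ for all $S\ne\emptyset$.
\end{lemma}

\begin{proof}
The trace is linear in each $W_t$, so its second moment depends only on the covariance of $W_t$. We may therefore replace $W_t$ by $(\Gamma_t+\Gamma_t^T)/\sqrt2$, where the $\Gamma_t$ have independent standard Gaussian entries. Expanding gives $2^s$ terms. Each is $2^{-s/2}$ times a copy of $\tr(D_1\Gamma_1\cdots D_s\Gamma_s)$, whose second moment is $\prod_t\tr D_t^2$. Both claims follow from the triangle inequality in $L^2$.
\end{proof}

\section{The behavior of $\KV$ on small sketches}\label{sec:results}

We state the results in Section~\ref{sec:main} and prove them in Section~\ref{sec:proofs}.

\subsection{Main results}\label{sec:main}

The first theorem is nonasymptotic and makes no assumption on the singular values.

\begin{theorem}\label{thm:root}
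There is an absolute constant $C$ such that, for every $A\ne0$ and all $2\le p\le k$,
\[
\E\left|\log\frac{|\KV|^{1/2p}}{\|A\|_{2p}}\right|\le\sqrt{\frac2k}+C\,\frac{rp}{k}\,\log^C\frac{ek}{p}.
\]
\end{theorem}

Markov's inequality turns this into a sketch size.

\begin{corollary}\label{cor:size}
There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and
\[
k\ge C\Big(\frac1{\varepsilon^2}+\frac{rp}{\varepsilon}\log^C\frac{er}{\varepsilon}\Big),
\]
we have $\big||\KV|^{1/2p}-\|A\|_{2p}\big|\le\varepsilon\|A\|_{2p}$ with probability at least $0.99$.
\end{corollary}

In the next two theorems $A$ is fixed, $d$ is the multiplicity of $\sigma_1$, and $p=p(k)$ with $k\to\infty$. Let $\mathcal B_t$ be the symmetric $d\times d$ matrix whose entries on and above the diagonal are independent Brownian motions, of variance $2t$ on the diagonal and $t$ off it. Let $G_t$ solve the It\^o equation $\mathrm dG_t=G_t\,\mathrm d\mathcal B_t$ with $G_0=I_d$.

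\begin{theorem}\label{thm:limit}
If $p^2/k\to\tau_0\in(0,\infty)$, then $\KV/\|A\|_{2p}^{2p}$ converges in distribution to $\frac1d\tr G_{\tau_0}$.
\end{theorem}

\begin{theorem}\label{thm:exponent}
If $p/(\sqrt k\log k)\to\infty$ and $p/k\to0$, then
\[
\frac{k}{p^2}\,\log\frac{|\KV|}{\|A\|_{2p}^{2p}}\longrightarrow\frac{d-3}{2}\qquad\text{in probability.}
\]
\end{theorem}

\begin{remark}[What variance bounds can give]\label{rem:var}
Given the first coordinates $\omega_i(1)$, the conditional mean of $X_i$ is $\diag(\lambda_1\omega_i(1)^2,\lambda_2,\dots,\lambda_n)$. So the conditional mean of $\KV$ is at least $\lambda_1^p$ times the average of $\prod_{i\in J}\omega_i(1)^2$ over $p$-sets $J$. If $J,J'$ are independent uniform $p$-sets, Jensen's inequality gives
\[
\E\KV^2\ge\sigma_1^{4p}\,\E\,3^{|J\cap J'|}\ge\sigma_1^{4p}\,3^{p^2/k}.
\]
For fixed $A$ and $\varepsilon$, the relative variance at the sketch size of Corollary~\ref{cor:size} is thus exponential in $p$. Chebyshev's inequality cannot yield the corollary, even from the exact variance.
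\end{remark}

\begin{remark}[Sharpness of Theorem~\ref{thm:root}]
For rank one and fixed $p$, the central limit theorem gives an error of order $k^{-1/2}$. For $A=I_d$ we have $r\le d$, and by Theorem~\ref{thm:exponent} the logarithmic error of the root is $(d-3+o(1))\,p/(4k)$. Hence both $k^{-1/2}$ and $rp/k$ are needed. Theorem~\ref{thm:root} also shows that, for every fixed $A$, the root is consistent whenever $p=o(k)$. By~\cite{HS}, consistency fails already for rank one when $p/k$ has a positive limit.
\end{remark}

\subsection{Proofs of the main results}\label{sec:proofs}

Section~\ref{sec:restrict} proves Theorem~\ref{thm:root}, and Section~\ref{sec:critical} proves Theorem~\ref{thm:limit}. The proof of Theorem~\ref{thm:exponent} occupies Sections~\ref{sec:product} and~\ref{sec:coefficient}. The positive constants $C,c$ may change from line to line.

\subsubsection{Ruling out cancellation}\label{sec:restrict}

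In this part all constants are absolute. We use two standard facts about a nonzero real polynomial $V$ of degree at most $D$ in Gaussian variables: hypercontractivity~\cite[Theorem~5.10]{Janson} and the Carbery--Wright inequality~\cite[Theorem~8]{CW}. They state that
\[
\|V\|_{L^4}\le3^{D/2}\|V\|_{L^2},\qquad\Prob\big(|V|\le t\,\E|V|\big)\le CD\,t^{1/D}\quad(t>0).
\]

\begin{lemma}\label{lem:onestep}
There is an absolute constant $C_0$ with the following property. If $f$ is a polynomial of degree at most two in a standard Gaussian vector, with values in a Euclidean space and $\E|f|^2=1$, then $\E\log|f|^2\ge-C_0\,\E|f-\E f|^2$.
\end{lemma}

\begin{proof}
Put $V=|f|^2$, $\tilde f=f-\E f$, and $s=\E|\tilde f|^2\le1$. Hypercontractivity for each coordinate of $\tilde f$ gives $\big\||\tilde f|^2\big\|_{L^2}\le9s$. Since $V-1=2\langle\E f,\tilde f\rangle+(|\tilde f|^2-s)$, we get $\|V-1\|_{L^2}\le11\sqrt s$ and then $\|V-1\|_{L^4}\le99\sqrt s$. Treating $V\ge\frac12$ and $V<\frac12$ separately shows that
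\[
V-1-\log V\le(V-1)^2\big(1+4\log_+(1/V)\big).
\]
By the Carbery--Wright inequality, $\|\log_+(1/V)\|_{L^2}\le C$. Now take expectations, and use $\E V=1$ and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is an anti-concentration bound that does not involve the total degree. Its proof fixes the variables one at a time in random order, a device used for Boolean functions by Eldan, Wigderson, and Wu~\cite{EWW}. The point here is that the remaining variables can have a large influence only if much of the $L^2$ norm has already been lost.

\begin{lemma}\label{lem:restrict}
Let $F$ be a polynomial of degree at most two in each of $\omega_1,\dots,\omega_k$. Suppose that $\E F=1$ and $\E F_S^2\le\alpha^{|S|}$ for all $S$, where $\alpha>0$. Then
\[
\E\log F^2\ge-C\alpha k\,\big(1+\log_+(1/\alpha)\big)^{C_0}.
\]
\end{lemma}

\begin{proof}
Reveal the $\omega_i$ in a uniformly random order. Let $J_m$ be the set of unrevealed indices when $m$ are left. As a function of the unrevealed vectors, $F$ has Hoeffding components $\sum_{U\subseteq[k]\setminus J_m}F_{S\cup U}$, indexed by $S\subseteq J_m$. Let $\nu_m(S)$ be their conditional second moments, and put
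\[
N_m(x)=\sum_{S\subseteq J_m}x^{|S|}\nu_m(S),\qquad
\mu_m=\frac{\sum_S|S|\,\nu_m(S)}{N_m(1)},\qquad
\Phi_m=4\alpha k-\E\log N_m(1).
\]
We have $N_k(1)=\E F^2\ge1$, so $\Phi_k\le4\alpha k$. Since $N_0(1)=F^2$, our task is to bound $\Phi_0$.

Suppose that $i\in J_m$ is revealed next. Regard $F/\sqrt{N_m(1)}$ as a function $f$ of $\omega_i$, whose values are polynomials in the other unrevealed vectors, with the $L^2$ norm. Then $|f|^2=N_{m-1}(1)/N_m(1)$, and the variance of $f$ is $\sum_{S\ni i}\nu_m(S)/N_m(1)$. Apply Lemma~\ref{lem:onestep} and average over $i$ to get
\begin{equation}\label{eq:step}
\Phi_{m-1}\le\Phi_m+C_0\,\E\mu_m/m\le\Phi_m+C_0.
\end{equation}
Inductively, every $N_m(1)$ is almost surely positive and every $\Phi_m$ is finite. If $\alpha\ge1$, then~\eqref{eq:step} already proves the lemma, so assume $\alpha<1$.

For $x=ek/m$, orthogonality gives
\[
\E N_m(x)=\sum_{S\subseteq[k]}\E\big[x^{|S\cap J_m|}\big]\,\E F_S^2\le(1+\alpha)^{k-m}(1+\alpha x)^m\le e^{4\alpha k}.
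\]
By Jensen's inequality, $\mu_m\log x\le\log N_m(x)-\log N_m(1)$. Hence $0\le\E\mu_m\le\Phi_m/\log(ek/m)$, and~\eqref{eq:step} yields
\[
\Phi_{m-1}\le\Phi_m\Big(1+\frac{C_0}{m\log(ek/m)}\Big).
\]
Let $m_0=\lfloor\alpha k\rfloor$. The function $m\log(ek/m)$ increases on $(0,k]$, so
\[
\sum_{m=m_0+1}^k\frac1{m\log(ek/m)}\le1+\int_{\alpha k}^k\frac{\mathrm dm}{m\log(ek/m)}=1+\log\log\frac e\alpha.
\]
Thus $\Phi_{m_0}\le4\alpha k\,(e\log(e/\alpha))^{C_0}$. By~\eqref{eq:step}, the last $m_0$ steps add at most $C_0\alpha k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Scale $A$ so that $\|A\|_{2p}=1$. Then $\|\Sigma\|\le1$ and $\tr\Sigma^2=r$. By Lemma~\ref{lem:trace}, $\KV$ satisfies the hypotheses of Lemma~\ref{lem:restrict} with $\alpha=2r\rho^2$. Put $t=\alpha k=2r\tau$. As $r\ge1$, we obtain
\[
\E\log|\KV|\ge-Ct\log^{C_0}(ek/p).
\]
For $|S|=1$ the only gap in~\eqref{eq:hoeffding} is $a_1=p$, so $\E\theta_S^2\le2\rho^2\tr\Sigma^{2p}\le2\rho^2$. Therefore $\var(\KV)\le2\tau+\sum_{s\ge2}t^s/s!\le2\tau+t^2e^t$, and
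\[
\E\log_+|\KV|\le\log\big(1+\E|\KV-1|\big)\le\log\big(1+\sqrt{2\tau}+te^{t/2}\big)\le\sqrt{2\tau}+\tfrac32t.
\]
Combine the two estimates using $|\log x|=2\log_+x-\log x$, and divide by $2p$.
\end{proof}

\subsubsection{Sketches of size proportional to $p^2$}\label{sec:critical}

From now on $A$ is fixed, and constants may depend on it. We scale so that $\Sigma=\diag(I_d,\Lambda)$ with $0\prec\Lambda\prec I$. If $d=n$, the block $\Lambda$ is absent and we set $\lambda_{d+1}=0$. Let $P$ be the orthogonal projection onto the first $d$ coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $V_i$ be the leading $d\times d$ block of $W_i$, and put
\[
\vartheta=\tr\big[(I_d+\rho V_1)\cdots(I_d+\rho V_k)\big].
\]
Its Hoeffding components are $\vartheta_S=\rho^s\tr(PW_{i_1}\cdots PW_{i_s})$ and $\vartheta_\emptyset=d$. We claim that $\KV-\vartheta\to0$ in $L^2$. Clearly $\theta_\emptyset=\|A\|_{2p}^{2p}\to d$. For $s\ge1$, Lemma~\ref{lem:trace} gives
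\[
\sum_{|S|=s}\E(\theta_S-\vartheta_S)^2\le4(2n\tau)^s/s!,
\]
so by dominated convergence it is enough to treat each fixed $s$.

In~\eqref{eq:hoeffding}, replace the matrices $\Sigma^{a_t}$ by $P$ one at a time. By Lemma~\ref{lem:trace}, this changes each trace by at most $C_s\lambda_{d+1}^{\min_ta_t}$ in $L^2$. The fraction of $p$-sets containing $S$ is $(1+o(1))\rho^s$. Hence
\[
\sum_{|S|=s}\E(\theta_S-\vartheta_S)^2\le C_s\tau^s\Big(\E\lambda_{d+1}^{2\min_ta_t}+o(1)\Big),
\]
where the $a_t$ are now the cyclic gaps of a uniform $s$-subset of $[p]$. The smallest gap tends to infinity in probability, and the claim follows.

By Donsker's theorem, the martingales $U^{(k)}_t=\rho\sum_{i\le kt}V_i$, $0\le t\le1$, converge in law to $\mathcal B_{\tau_0t}$. They are bounded in $L^2$. For such martingales, the solutions of the linear equations $\mathrm dG=G_-\,\mathrm dU^{(k)}$ converge in law to the solution of the limiting equation~\cite[Theorem~5.4]{KP}. The solution at time one is the product defining $\vartheta$, so $\vartheta$ converges in law to $\tr G_{\tau_0}$.
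\end{proof}

\subsubsection{Growth of the generating product}\label{sec:product}

Put $\kappa=(d-3)/2$, $B_i=X_i-I$, and
\[
Q_j(w)=(I+wB_1)\cdots(I+wB_j)=\sum_{q=0}^jw^q(1-w)^{j-q}M_{j,q}.
\]
We first estimate $Q_j(w)$ for real $w$. The constant $\kappa$ is the top Lyapunov exponent of $G_t$, and it comes from the one-step calculation for isotropic products used by Newman~\cite{Newman}. The additional work is to show that the block $\Lambda$ has no effect at this order.

\begin{lemma}\label{lem:real}
For all sufficiently small $w>0$ and all $j\ge1$,
\[
\E\big|\log\|Q_j(w)\|-\kappa jw^2\big|\le C\big(jw^3+w\sqrt j+\log(1/w)\big).
\]
\end{lemma}

\begin{proof}
Write vectors as $v=(a,b)\in\R^d\times\R^{n-d}$, and put $t=t(v)=|b|^2/|v|^2$. Let $B=yy^T-I$ be a copy of $B_i$, and let $v'=v+wBv$. If $|v|=1$, every point of the segment $[v,v']$ has inner product at least $1-w\ge\frac12$ with $v$. We will expand smooth functions on $\R^n\setminus\{0\}$ whose derivatives of order $\ell\ge1$ are homogeneous of degree $-\ell$. These derivatives are bounded on the segment, so the Taylor remainders below are uniform in the unit vector $v$.

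Consider the chain $v_i=(I+wB_i)v_{i-1}$, started at a vector with $t(v_0)\le w^2$.

\emph{Step 1: the chain stays near the range of $P$.} We claim that
\begin{equation}\label{eq:occupation}
\sum_{i<j}\E\,t(v_i)^2\le Cjw^2.
\end{equation}
This is trivial if $d=n$. Otherwise let $f=t^3$, whose derivatives of order $\ell\le3$ are $\calO(|b|^{6-\ell})$ on the unit sphere. Since $\E Bv=(0,(\Lambda-I)b)$ and $\nabla t=(-2ta,2(1-t)b)$, we have
\[
\E f(v')-f(v)\le-6(1-\lambda_{d+1})\,w\,t^3(1-t)+w^2\psi(v)+Cw^3t^{3/2}+Cw^4,
\]
where $\psi(v)=\frac12\E\,\nabla^2f(v)[Bv,Bv]$ is continuous and $|\psi|\le Ct^2$. When $a=0$ we have $\psi(v)=-3\E|PBv|^2=-3d\,b^T\Lambda b<0$. So there is $\delta>0$ such that the right-hand side is at most $-cw^2$ when $t\ge1-\delta$ and $w$ is small. When $t\le1-\delta$, Young's inequality bounds it by $-cwt^3+Cw^4$. As $w^2t^2\le wt^3+w^4$, in both cases
\[
\E f(v')-f(v)\le-cw^2t^2+Cw^4.
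\]
Summing along the chain, and using $f\ge0$ and $f(v_0)\le w^6$, gives~\eqref{eq:occupation}.

\emph{Step 2: the growth rate.} Let $h(v)=\log|v|+\chi(t(v))$, where $\chi$ is smooth on $\R$ and $\chi(t)=\frac12\log(1-t)$ for $t\le\frac23$. Then $h(v)-\log|v|$ is bounded, and $h(v)=\log|a|$ when $t\le\frac23$. Writing $y=(g,g')$, the first $d$ coordinates of $Bv$ form the vector $\xi=(gg^T-I_d)a+\langle g',b\rangle g$. For a unit vector $v$,
\[
\E\xi=0,\qquad\E|\xi|^2=(d+1)|a|^2+\calO(t),\qquad\E\langle a,\xi\rangle^2=2|a|^4+\calO(t).
\]
For $t\le\frac12$ it follows that
\[
\E h(v')-h(v)=\frac{w^2}{2}\Big(\frac{\E|\xi|^2}{|a|^2}-\frac{2\E\langle a,\xi\rangle^2}{|a|^4}\Big)+\calO(w^3)=\kappa w^2+\calO(w^2t+w^3).
\]
For every $v$ we have $|h(v')-h(v)|\le Cw\|B\|$. Since $w^2t\le w^3+wt^2$, we conclude that $\E h(v')-h(v)=\kappa w^2+\calO(w^3+wt^2)$ for all values of $t$. Split $h(v_j)-h(v_0)$ into its conditional drifts and a martingale, which has variance $\calO(jw^2)$. By~\eqref{eq:occupation},
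\[
\E\big|h(v_j)-h(v_0)-\kappa jw^2\big|\le C(jw^3+w\sqrt j).
\]
Apply this to the $n$ starting vectors $e_1$ and $e_1+we_\ell$, $2\le\ell\le n$. We have $v_j=Q_j(w)^Tv_0$, so $\|Q_j(w)\|$ lies between $\frac12$ and $2\sqrt n/w$ times the largest of the $n$ values of $|v_j|$. The lemma follows.
\end{proof}

For the rest of the proof we assume the hypotheses of Theorem~\ref{thm:exponent}, that is, $\rho\to0$ and $\tau/\log^2k\to\infty$. Put $\eta=\rho^{1/3}$ and $\Delta_0=\tau\eta+\sqrt\tau+\log k$. Then $\Delta_0\log(1/\rho)=o(\tau)$, so we can choose $\Delta=\Delta(k)$ with
\begin{equation}\label{eq:Delta}
\Delta_0=o(\Delta),\qquad\Delta\log(1/\rho)=o(\tau).
\end{equation}
Set $x_0=\sqrt{\Delta/p}$ and $m=\lceil10^4\Delta\rceil$. For large $k$ we have $\rho^{-1}\le p/\Delta\le\rho^{-4/3}$ and $x_0\le\eta$. For $j\in\{k,\,k-m-2\}$, define the matrix polynomial
\begin{equation}\label{eq:H}
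H(\zeta)=e^{-\kappa\tau}\prod_{i=1}^j\big((1-\rho)I+\rho\zeta X_i\big)=\sum_qK_q\zeta^q,\qquad K_q=e^{-\kappa\tau}\rho^q(1-\rho)^{j-q}M_{j,q}.
\end{equation}
We pass from real to complex arguments by subharmonicity, as is usual for Lyapunov exponents~\cite{CS}.

\begin{lemma}\label{lem:complex}
For either value of $j$, with probability tending to one,
\begin{equation}\label{eq:event}
\|H(1)\|\ge e^{-\Delta},\qquad\frac1{2\pi}\int_{-\pi}^{\pi}\|H(e^{x+\ii\varphi})\|\,e^{p\varphi^2/40}\,\mathrm d\varphi\le e^{px+2\Delta}\quad\text{for }x\in\{0,\pm x_0\}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:real}, because $H(1)=e^{-\kappa\tau}Q_j(\rho)$ and $j\rho^2=\tau+o(\Delta)$. For the second, note that independent copies $L_i$ of a random $n\times n$ matrix $L$ satisfy
\begin{equation}\label{eq:crude}
\E\|L_1\cdots L_j\|_F^2\le n\,\|\E LL^*\|^j\le n\big(\|\E L\|^2+\E\|L-\E L\|^2\big)^j.
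\end{equation}
Write $\zeta=e^{x+\ii\varphi}$. For $|x|\le\frac12$ and $|\varphi|\le\pi$, we have
\begin{equation}\label{eq:cos}
(\operatorname{Re}\zeta)_+-1\le e^x(1-\varphi^2/\pi^2)-1\le x+x^2-\varphi^2/20.
\end{equation}
We also use that $j\rho=p+o(\Delta)$ and $px^2\le\Delta$.

\emph{The range $|\varphi|\ge\eta$.} For $L=(1-\rho)I+\rho\zeta X_1$, the last bracket in~\eqref{eq:crude} is at most $1+2\rho((\operatorname{Re}\zeta)_+-1)+C\rho^2$. The expected contribution of this range to the integral is therefore at most $\exp(px+C\tau-p\eta^2/40)$. This is $o(e^{px})$, since $p\eta^2=\tau\rho^{-1/3}$.

\emph{The range $|\varphi|\le\eta$.} The function
\[
u(w)=\big(\log\|Q_j(w)\|-\kappa j\operatorname{Re}(w^2)\big)_+
\]
is continuous and subharmonic. On the disc $|w-\rho|\le\rho/2$, inequality~\eqref{eq:crude} gives $\E\|Q_j(w)\|^2\le ne^{C\tau}$, so $\E u(w)\le C\tau$. On the real diameter of this disc, Lemma~\ref{lem:real} gives $\E u(w)\le C\Delta_0$. In each half-disc, bound $u$ by its Poisson integral. Seen from a point with $|w-\rho|\le8\eta\rho$, the semicircle has harmonic measure $\calO(\eta)$. At such points, therefore, $\E u(w)\le C(\Delta_0+\tau\eta)\le C\Delta_0$. By the sub-mean value property, the supremum of $u$ over $|w-\rho|\le4\eta\rho$ is at most four times its average over $|w-\rho|\le8\eta\rho$. On these discs $jw^2=\tau+o(\Delta)$. So, by Markov's inequality, with probability tending to one,
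\[
\|Q_j(w)\|\le e^{\kappa\tau+\Delta/2}\qquad\text{for all }|w-\rho|\le4\eta\rho.
\]
Now $H(\zeta)=e^{-\kappa\tau}(1-\rho+\rho\zeta)^jQ_j(w)$ with $w=\rho\zeta/(1-\rho+\rho\zeta)$. For $|x|,|\varphi|\le\eta$ and large $k$, we have $|\zeta-1|\le2\eta$ and $|w-\rho|\le4\eta\rho$. Moreover,
\[
|1-\rho+\rho\zeta|^2=1+2\rho(\operatorname{Re}\zeta-1)+\rho^2|\zeta-1|^2.
\]
With~\eqref{eq:cos}, this gives $\|H(\zeta)\|\le\exp\big(px-p\varphi^2/20+\frac32\Delta+o(\Delta)\big)$ throughout the range. Adding the two contributions proves the lemma.
\end{proof}

\subsubsection{From the product to a single coefficient}\label{sec:coefficient}

As in~\cite{HS}, Cauchy's formula bounds $K_p$ from above. A lower bound is harder, because~\eqref{eq:event} only shows directly that some coefficient within $\calO(\sqrt{p\Delta})$ of $p$ is large. We first reduce this distance to $\calO(\Delta)$. We then use the last $m+2$ columns of the sketch to cover the remaining distance.

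\begin{lemma}\label{lem:near}
If $k$ is large and~\eqref{eq:event} holds, then $\displaystyle\max_{3\le s\le m+2}\|K_{p-s}\|\ge e^{-C\Delta\log(1/\rho)}$.
\end{lemma}

\begin{proof}
Cauchy's formula on the circles of radii $e^{\pm x_0}$ gives $\|K_q\|\le e^{2\Delta-|q-p|x_0}$. Let $L=\lceil5\sqrt{p\Delta}\,\rceil$. For large $k$ we have $4L+2\le p\le e^\Delta$, and
\[
\sum_{|q-p|>L}\|K_q\|\le2e^{-3\Delta}/x_0\le\tfrac12e^{-\Delta}.
\]
Since $\|\sum_qK_q\|\ge e^{-\Delta}$, some $q$ with $|q-p|\le L$ has $\|K_q\|\ge e^{-2\Delta}$.

Put $\ell=p-3-q$, which may be negative. For $\zeta=e^{\ii\varphi}$, write
\begin{equation}\label{eq:newton}
\zeta^\ell=\sum_{i<m}\binom\ell i(\zeta-1)^i+R_m(\ell).
\end{equation}
For all integers $\ell$ and $m\ge1$, Pascal's rule gives $R_m(\ell+1)-R_m(\ell)=(\zeta-1)R_{m-1}(\ell)$. Also $R_m(0)=0$ and $|R_0(\ell)|=1$. By induction on $m$, we get $|R_m(\ell)|\le\beta|\varphi|^m$, where
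\[
\beta=\binom{|\ell|+m}{m}\le\Big(\frac{7e\sqrt{p\Delta}}{m}\Big)^m.
\]
The number $\beta$ also bounds $|\binom\ell i|$ for $i<m$.

Insert~\eqref{eq:newton} into $K_q=\frac1{2\pi}\int H(\zeta)\,\zeta^{-(p-3)}\zeta^\ell\,\mathrm d\varphi$. We have $|\varphi|^me^{-p\varphi^2/40}\le(20m/(ep))^{m/2}$. By~\eqref{eq:event} with $x=0$, the remainder therefore contributes at most
\[
e^{2\Delta}\,(980e\Delta/m)^{m/2}\le e^{2\Delta-m/2}\le\tfrac12e^{-2\Delta}.
\]
The other terms form a linear combination of $K_{p-3},\dots,K_{p-m-2}$ whose coefficients have total absolute value at most $2^m\beta\le(p/\Delta)^{m/2}\le\rho^{-m}$. So one of these matrices has norm at least $\frac12e^{-2\Delta}\rho^m$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $F$ be a real polynomial of degree at most two in each of $N$ independent standard Gaussian scalars, and let $\gamma\neq0$ be one of its coefficients. Then $\Prob(|F|\le e^{-CN}|\gamma|)\le e^{-N}$.
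\end{lemma}

\begin{proof}
For a standard Gaussian $g$ and any $z\in\mathbb C$, we have $\E|g-z|^{-1/2}\le C(1+|z|)^{-1/2}$. If $N=1$, write $F=\gamma_0\prod_i(g-z_i)$, with at most two factors. Then $|\gamma|\le|\gamma_0|\prod_i(1+|z_i|)$, and the Cauchy--Schwarz inequality gives $\E|F|^{-1/4}\le C|\gamma|^{-1/4}$. For general $N$, integrating one variable at a time gives $\E|F|^{-1/4}\le C^N|\gamma|^{-1/4}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Since $1\le\|A\|_{2p}^{2p}\le n$, it suffices to show that $\tau^{-1}\log|\KV|\to\kappa$ in probability. The binomial law with parameters $k$ and $\rho$ has mode $p$, so
\begin{equation}\label{eq:mode}
\frac1{k+1}\le\binom kp\rho^p(1-\rho)^{k-p}\le1.
\end{equation}

For the upper bound take $j=k$. On the event~\eqref{eq:event} we have $\|K_p\|\le e^{2\Delta}$. By~\eqref{eq:M}, \eqref{eq:H}, and~\eqref{eq:mode}, it follows that $|\KV|\le n(k+1)e^{\kappa\tau+2\Delta}$.

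For the lower bound take $j=k-m-2$, and condition on values of $y_1,\dots,y_j$ for which~\eqref{eq:event} holds. Let $s\in[3,m+2]$ attain the maximum in Lemma~\ref{lem:near}. By~\eqref{eq:H} and~\eqref{eq:mode},
\begin{equation}\label{eq:big}
\binom kp^{-1}\|M_{j,p-s}\|\ge e^{\kappa\tau}\rho^s(1-\rho)^{m+2-s}\|K_{p-s}\|\ge e^{\kappa\tau-C\Delta\log(1/\rho)}.
\end{equation}
Choose an entry $(a,b)$ of $M_{j,p-s}$ whose absolute value is at least $\|M_{j,p-s}\|/n$. As a polynomial in the remaining columns,
\[
\binom kp\KV=\sum_{J\subseteq\{j+1,\dots,k\}}\tr\Big(M_{j,p-|J|}\prod_{i\in J}X_i\Big),
\]
where the products are taken in increasing order. Consider the monomial
\[
y_{j+1}(b)\,y_{j+1}(1)\cdot y_{j+2}(1)^2\cdots y_{j+s-1}(1)^2\cdot y_{j+s}(1)\,y_{j+s}(a).
\]
It can occur only in the term $J=\{j+1,\dots,j+s\}$, which equals
\[
\big(y_{j+s}^TM_{j,p-s}\,y_{j+1}\big)\prod_{i=j+1}^{j+s-1}\langle y_i,y_{i+1}\rangle.
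\]
As $s\ge3$, every inner product involves one of $y_{j+2},\dots,y_{j+s-1}$, and so must contribute through its first coordinate. The coefficient of the monomial is therefore exactly the chosen entry. Passing from the $y_i$ to the $\omega_i$ multiplies it by $\sqrt{\lambda_a\lambda_b}\ge\lambda_n$.

Now apply Lemma~\ref{lem:small} with $N=n(m+2)$. By~\eqref{eq:big}, we have $|\KV|\ge e^{\kappa\tau-C\Delta\log(1/\rho)}$ with conditional probability at least $1-e^{-N}$. By~\eqref{eq:Delta}, the upper and lower bounds are both $e^{\kappa\tau+o(\tau)}$.
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples are modeled on test matrices in~\cite{CC}. All the values below are derived analytically.

\begin{example}
Let $A$ have singular values $1,\frac12,\dots,\frac1n$. Then $r\le\pi^4/90$ for all $n$ and $p$, so $\calO(p)$ columns give $\|A\|_{2p}$ to any fixed accuracy, uniformly in $n$. Now fix $n$, take $k=\lceil p^{3/2}\rceil$, and let $p\to\infty$. The ratio $\KV/\|A\|_{2p}^{2p}$ has mean one and variance at least $3^{(1+o(1))\sqrt p}$. Its absolute value is $e^{-(1+o(1))\sqrt p}$ in probability. Nevertheless, $|\KV|^{1/2p}$ underestimates the norm only by the fraction $(1+o(1))/(2\sqrt p)$.
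\end{example}

\begin{example}
Let $A$ be block diagonal with $d$ copies of a matrix whose largest singular value is simple. For $d=1,2,4,8$, the limit in Theorem~\ref{thm:exponent} is $-1,-\frac12,\frac12,\frac52$, whatever the other singular values are. Going from two copies to four changes the root from an underestimate to an overestimate.
\end{example}

\begin{example}
For $d=1$, the limit in Theorem~\ref{thm:limit} is the lognormal variable $\exp(\sqrt{2\tau_0}\,g-\tau_0)$, with $g$ standard Gaussian. For general $d$, It\^o's formula shows that $\E(\tr G_t)^2$ is the trace of $e^{t\mathcal T}$, where $\mathcal T(M)=M^T+(\tr M)I_d$ acts on $d\times d$ matrices. Thus
\[
\E(\tr G_t)^2=e^{(d+1)t}+\frac{(d+2)(d-1)}2\,e^t+\frac{d(d-1)}2\,e^{-t}.
\]
The limit law has variance $2\tau_0/d+\calO(\tau_0^2)$ for small $\tau_0$, in agreement with~\eqref{eq:CC}.

For $d\ge2$ the limit is negative with positive probability. Indeed, by the support theorem for diffusions~\cite{SV}, the support of $G_t$ contains the endpoints obtained by driving the Stratonovich form of the equation with piecewise linear paths. These include every product of three positive definite matrices. Three rank-one projections onto coplanar unit vectors at mutual angles $2\pi/3$ have a product of trace $-\frac18$, and the trace stays negative under small perturbations. Hence the absolute value in Corollary~\ref{cor:size} matters even when $k$ is proportional to $p^2$.
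\end{example}

\section{Discussion}\label{sec:discussion}

For numerically low-rank matrices, the Kong--Valiant estimator has two relevant sketch sizes. About $p^2$ columns are needed for $\KV$ to approximate $\|A\|_{2p}^{2p}$, as the rule in~\cite{CC} suggests. About $p$ columns are enough for $|\KV|^{1/2p}$ to approximate $\|A\|_{2p}$. In the range of Theorem~\ref{thm:exponent}, which lies between the two, the term of order $p/k$ in the error depends on a fixed matrix only through the multiplicity of its largest singular value. These are statements about $\KV$, and we do not claim that its root is the best estimator of the norm.

Three points remain open. We do not know whether the logarithmic factor in Theorem~\ref{thm:root} can be removed. The extra factor $\log k$ in the hypothesis of Theorem~\ref{thm:exponent} comes from our proof, and we expect that $p/\sqrt k\to\infty$ is enough. Finally, when $p/k$ has a positive limit, Theorem~\ref{thm:root} still applies but does not identify a limit for the root. Finding that limit would extend the full Hal\'asz--Sz\'ekely formula to these noncommuting matrices.

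\end{document}
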